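# On Creeping Random Search That Climbs Away From the Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye's convergence theorem for noisy random search asks for sample sizes $n^\delta$ with $\delta>2\alpha$ when global trials have probability $n^{-\alpha}$, $0<\alpha<1$. We study how far this can be relaxed for the simplest local method in his class: Gaussian steps of size $n^{-\rho}$ in $\mathbb R^m$, $m\ge2$, with frequent resampling and standard normal noise. Let $\delta<2\alpha$ and $s<m$. For an open interval of $\rho$ and every global sampling distribution, we construct a $C^s$ function on which 99% of the global trials are exact minimizers. Yet at infinitely many iterations the true value of the estimate is, with probability 0.99, within 1% of the global *maximum*. For $C^m$ functions with a bounded sublevel set above the minimum, every $\delta>0$ gives almost sure convergence. For Hölder functions with such a sublevel set and $\rho<\alpha$, the critical exponent is $\delta=2\min(\alpha,m\rho)$.

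## I. Introduction

Suppose that a function $Q$ on $\mathbb R^m$ is to be minimized from noisy measurements. Random search keeps an estimate of the minimizer, the basepoint, and replaces it when a trial point appears to be better. In the creeping search of Matyas [2], the trial point is a small Gaussian perturbation of the basepoint. Occasional global trials protect against local minima, and resampling the basepoint protects against lucky measurements.

Devroye [1] proved convergence for a large class of such procedures, with no smoothness assumption on $Q$. His condition is costly. If global trials have probability $\alpha_n$, each trial must be measured somewhat more than $\alpha_n^{-2}$ times. The proof allows every comparison error between two successful global trials to push the basepoint uphill. For symmetric steps and symmetric noise this looks very pessimistic, since one expects the errors to cancel.

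Related work gives sufficient conditions for other procedures. Acceptance thresholds are treated in [3,4]. Zhou and Jiang [5] and Zhou and Spall [6] combine a threshold with pooled measurements for purely global search, and leave local search for future work. Sample sizes for noisy simulated annealing are given in [7,8]. We know of no published lower bound for creeping search under Devroye's decision rule, and of no weakening of his condition for it.

In this paper we show that the answer changes when the number of derivatives reaches the dimension.

(i) With any smoothness below $m$, Devroye's exponent cannot be lowered. For suitable step sizes, the noise alone carries the basepoint from an exact minimizer almost to the maximum value.

(ii) With $m$ continuous derivatives and a bounded sublevel set, any polynomial growth of the sample size is enough.

We also find the critical exponent for Hölder functions as a function of the step size.

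Some ingredients are known. Re-evaluation can harm evolutionary algorithms on bit strings [9]. The closest example that we know is due to Medina-Aguayo, Lee and Roberts [10]. They make a noisy Metropolis chain on the integers transient, using asymmetric proposals or state-dependent noise. Transport by an asymmetric sawtooth is the ratchet effect of physics [11].

The threshold $m$ is that of the Morse–Sard theorem [13], whose failure for less smooth functions goes back to Whitney [12]. Sard-type hypotheses are standard in stochastic approximation (see [14]), and Ríos-Zertuche [15] used a Whitney-type set to obtain pathological subgradient sequences for a Lipschitz function. Our example combines ratchets at infinitely many scales with Whitney functions. It needs neither biased steps nor state-dependent noise.

## II. Problem Formulation

Throughout, $m\ge2$. A measurement at $w\in\mathbb R^m$ returns $Q(w)$ plus an independent standard normal error. A distribution $G$ on $\mathbb R^m$ supplies the global trials. As in [1], the target value is
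$$q_{\min}=\operatorname{ess\,inf}Q(W),\qquad W\sim G .$$
We call $Q$ *admissible* if it is Borel measurable and bounded below, and $\{Q\le q\}$ is bounded for some $q>q_{\min}$. A search with estimates $W_n$ *converges*, in probability or with probability one, if in that sense
$$\max(Q(W_n),q_{\min})\to q_{\min}. \tag{1}$$

For $s>0$, the class $C^s$ consists of the functions with continuous derivatives up to order $\lfloor s\rfloor$. If $s$ is not an integer, those of order $\lfloor s\rfloor$ must also be locally Hölder with exponent $s-\lfloor s\rfloor$. We write $\|f\|_s$ for the sum of the supremum norms of $f$ and these derivatives, plus the global Hölder constants when $s$ is not an integer. A *Hölder function* is a member of $C^s$ for some $s>0$.

## III. The Optimization Procedure

The state is a triple $(W_n,Y_n,\nu_n)$, where $Y_n$ is an average of $\nu_n$ measurements at the basepoint $W_n$. Initially $W_0\sim G$ is measured $\lambda_0$ times. At iteration $n$, one of three kinds of trial is chosen independently of the past.

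(i) With probability $\alpha_n$, a *global trial*: $W_n^*\sim G$.

(ii) With probability $\beta_n$, a *resampling*: $W_n^*=W_{n-1}$.

(iii) With probability $\gamma_n=1-\alpha_n-\beta_n$, a *local trial*: $W_n^*=W_{n-1}+\sigma_n\xi_n$, where $\xi_n$ is standard normal in $\mathbb R^m$.

The average of $\lambda_n$ new measurements at $W_n^*$ is
$$Y_n^*=Q(W_n^*)+\varepsilon_n\zeta_n,\qquad \varepsilon_n=\lambda_n^{-1/2},$$
with $\zeta_n$ standard normal. If $W_n^*\ne W_{n-1}$, the state becomes $(W_n^*,Y_n^*,\lambda_n)$ when $Y_n^*<Y_{n-1}$, and is otherwise unchanged. If $W_n^*=W_{n-1}$, the new measurements either always replace the old ones or are always merged with them. **All results below hold for both versions.**

We assume that
$$\alpha_n\asymp n^{-\alpha},\quad \lambda_n\asymp n^{\delta},\quad \sigma_n\asymp n^{-\rho},\quad \inf\beta_n>0,\quad \inf\gamma_n>0, \tag{2}$$
where $0<\alpha<1$, $\delta>0$, $\rho>0$, and $\asymp$ means equality up to bounded factors.

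This is the procedure of [1, Section III] with empty memory and the Gaussian trials suggested there. By [1, Theorem 1 and (24)], it converges with probability one if
$$\delta>2\alpha. \tag{3}$$

## IV. Theorems of Divergence and Convergence

Each theorem concerns arbitrary fixed schedules satisfying (2). The proofs are in the Appendix.

**Theorem 1.** *Suppose that*
$$\delta<2\alpha,\qquad \rho<\alpha,\qquad 0<s<\frac{\delta}{2\rho}<m. \tag{4}$$
*For every $G$ and every $\eta\in(0,1)$ there is an admissible $Q$ with*
$$\|Q\|_s<\infty,\qquad 0\le Q\le1+\eta,\qquad G\{Q=0\}\ge1-\eta,$$
*such that*
$$\limsup_{n\to\infty}\mathbb P\{Q(W_n)\ge1\}\ge1-\eta .$$
*Moreover, $Q(W_n)\ge1$ infinitely often with probability one.*

The idea is as follows. Noise lets the search climb a staircase of $K$ steps, each of height $\varepsilon_n$, with probability at least $e^{-CK}$. Climbing the same height in one move has probability about $e^{-cK^2}$. With $K=(\log n)^{0.8}$, the first event happens quickly and the second essentially never. A staircase followed by a cliff is thus a one-way door.

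We build mazes of such doors at a sparse sequence of scales. They lead out of the set of minimizers along a fractal arc, on which the underlying function rises from 0 to 1 although its gradient vanishes. Further arcs of this kind let each maze pass through the walls of the earlier ones.

The next two theorems show that the restrictions $s<m$, $\delta<2m\rho$ and $\rho<\alpha$ are not artifacts of the construction.

**Theorem 2.** *If $Q$ is admissible and belongs to $C^m$, the search converges with probability one.*

**Theorem 3.** *Let $Q$ be admissible. The search converges with probability one if either*

*(i) $\delta>2m\rho$, or*

*(ii) $\rho>\alpha$ and $Q$ is a Hölder function.*

**Corollary 1.** *Let $\delta<2\alpha$ and $s>0$. The search converges for every $\rho>0$, every $G$ and every admissible $Q\in C^s$ if and only if $s\ge m$. This holds for both modes of convergence.*

*Proof.* If $s\ge m$, use Theorem 2. If $s<m$, then (4) holds for all $\rho$ slightly larger than $\delta/(2m)$. ∎

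**Corollary 2.** *Let $\rho<\alpha$ and put $\delta^*=2\min(\alpha,m\rho)$. If $\delta>\delta^*$, the search converges with probability one for every admissible $Q$. If $\delta<\delta^*$, then for every $G$ it fails to converge in probability for some admissible Hölder function.*

*Proof.* Use (3) and Theorem 3(i) for the first claim, and Theorem 1 with small $s$ for the second. ∎

## V. Conclusion

The accumulation of errors allowed for in Devroye's proof does occur, with isotropic steps, additive normal noise, and any smoothness below the dimension. Merging the measurements at the basepoint does not prevent it. On admissible functions, a designer can nevertheless use smaller samples if $Q$ is known to be $C^m$, or if the steps shrink polynomially more slowly than $\lambda_n^{-1/(2m)}$.

The lower bound concerns the decision rule of Section III. It does not apply to rules with an acceptance threshold, such as those of [5,6]. We have not treated the boundary cases $\delta=\delta^*$ and $\rho=\alpha$. For a single fixed $\rho$ in the range of Theorem 1, we have located the critical smoothness only between $\delta/(2\rho)$ and $m$.

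## VI. Appendix

We study the search in a window $N\le n\le2N$ with $N$ large, and write
$$\varepsilon=\varepsilon_N,\quad \sigma=\sigma_N,\quad L=\log N,\quad R=L^{0.6},\quad t=\lceil\exp(L^{0.7})\rceil=N^{o(1)} .$$
Positive constants $c,C$ may change from line to line but do not depend on $N$ or $n$. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$.

We often use the following *repetition principle*. Suppose that attempts begin at stopping times, that each is decided before the next begins, and that each succeeds with conditional probability at least $p$. Then the first $\lceil L^2/p\rceil$ attempts after a given time all fail with probability at most $e^{-L^2}$. This remains negligible after a union over the starting times in the window.

Put $E_n=Y_n-Q(W_n)$, and call the time $n$ *ready* if $|E_n|\le\varepsilon$.

**Lemma 1.** *Outside an event that is negligible uniformly in $Q$ and $G$, the following hold in the window.*

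*(a) $|\xi_n|\le R$, $|\zeta_n|\le R$ and $|E_n|\le CR\varepsilon$. Consequently, for $n>N$,*
$$Q(W_n)\le\min\{Q(W_{n-1}),Q(W_n^*)\}+CR\varepsilon. \tag{5}$$

*(b) Any $t$ consecutive times include a ready time.*

*Proof.* Since $R^2=L^{1.2}$, we may assume that $|\xi_k|,|\zeta_k|\le R$ for all $k\le2N$. By Hoeffding's inequality, we may also assume that any $\lceil L^2\rceil$ consecutive steps up to $2N$ include $cL^2$ resamplings. In particular, $\nu_n\ge c\lambda_N$ in the window.

For $k\le n\le 2N$, pool the measurement errors of step $k$ with those of the steps in $(k,n]$ that are resamplings or global trials at $W_k^*$. Condition on the history before $k$, on $W_k^*$, and on all trial types and global trial points. The mean of the pool is then centered normal, with variance the reciprocal of the size of the pool. With merging, $E_n$ is one of these $O(N^2)$ means. Without merging, it is some $\varepsilon_k\zeta_k$. In both cases we may therefore assume that
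$$|E_n|\le R/\sqrt{\nu_n}. \tag{6}$$
This gives the bounds in (a), and (5) follows from the decision rule.

Without merging, each step produces a ready time with conditional probability at least $c$, which gives (b).

With merging, a basepoint kept for $\lceil L^2\rceil$ steps has $|E_n|\le CR\varepsilon/L\le\varepsilon$ by (6). So in a stretch without ready times, the basepoint changes at least every $\lceil L^2\rceil$ steps. After a change with $|\zeta_n|\le R$, the next $\lceil CR\rceil$ steps are all resamplings with $|\varepsilon_k\zeta_k|\le\varepsilon/2$ with probability at least $c^R$. For $C$ large, this produces a ready time. Since $L^4c^{-R}=o(t)$, the repetition principle gives (b). ∎

For Lemmas 2–4, assume (4). Fix a noninteger $d$ and a number $\tau>0$ with
$$\max\Big(1,\frac\delta{2\rho}\Big)<d<\min\Big(m,\frac\alpha\rho\Big),\qquad s(\rho+\tau)<\frac\delta2. \tag{7}$$
A function $f$ with $\|f\|_d<\infty$ is *flat* at $y$ if its derivatives of orders $1,\dots,\lfloor d\rfloor$ vanish there. In that case Taylor's formula gives
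$$|f(x)-f(y)|\le C\|f\|_d\,|x-y|^d. \tag{8}$$

We use two published results. Combining them to obtain Whitney functions is an idea of Hajłasz [17].

* **Assouad's curves** [16, Proposition 4.4]. For $1<d<m$ there is a map $\Gamma:[0,1]\to\mathbb R^m$ with $|\Gamma(u)-\Gamma(u')|^d\asymp|u-u'|$.
* **Whitney's extension theorem** [18, Chapter VI, Theorem 4]. If $g$ is bounded on a closed set and $|g(x)-g(y)|\le C|x-y|^d$ there, then $g$ has an extension with $\|g\|_d<\infty$ that is flat on that set.

A *wire* is a finite union of line segments and such curves. For $r'\le r$, the part of a given wire in a ball of radius $r$ can be covered by
$$C(r/r')^d\ \text{ balls of radius } r'. \tag{9}$$
Indeed, for a curve, the relevant parameters lie in an interval of length $Cr^d$, which we cut into pieces of length $c\,r'^d$.

**Lemma 2.** *For all small $\theta>0$ there are a function $\varphi_\theta:\mathbb R^m\to[0,1]$ and a connected wire $\Lambda_\theta\subset[0,1]^m$ such that:*

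*(a) $\varphi_\theta$ has compact support in $(0,1)^m$ and equals 1 on $[2\theta,1-2\theta]^m$;*

*(b) $\Lambda_\theta$ contains $0$ and $(2\theta,\dots,2\theta)$, and $\varphi_\theta$ is flat on $\Lambda_\theta$;*

*(c) $\|\varphi_\theta(\theta\,\cdot)\|_d$ is bounded independently of $\theta$.*

*Proof.* After applying a similarity and passing to a subarc, we may assume that $\Gamma(0)=0$, that $\Gamma(1)$ lies in $\{x_1=1\}$, and that the rest of the curve lies in $\{0<x_1<1\}$. Put $g=0$ on $\{x_1\le0\}$, $g=1$ on $\{x_1\ge1\}$, and
$$g(\Gamma(u))=\min(1,\max(0,3u-1)).$$
The arc $\Gamma([1/3,1])$ is at positive distance from the first half-space, and $\Gamma([0,2/3])$ from the second. Hence $|g(x)-g(y)|\le C|x-y|^d$ wherever $g$ is defined. Extend $g$, and let $\omega=\sin^2(\pi g/2)$.

Take a smooth cutoff $\psi_\theta$ with values in $[0,1]$, supported in $[\theta/4,1-\theta/4]^m$ and equal to 1 on $[\theta/2,1-\theta/2]^m$, whose $k$th derivatives are $O(\theta^{-k})$. Set
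$$\varphi_\theta(x)=\omega\big((x-x_\theta)/\theta\big)\,\psi_\theta(x),\qquad x_\theta=(\theta,\tfrac12,\dots,\tfrac12).$$
Then (a) and (c) hold.

Let $\Lambda_\theta$ consist of the segment from $0$ to $x_\theta$, the curve $x_\theta+\theta\Gamma$, and the segment from the end of that curve to $(2\theta,\dots,2\theta)$. The first segment lies in a half-space where $\varphi_\theta=0$, and the last in a cube where $\varphi_\theta=1$. Near the curve, $\psi_\theta=1$. This proves (b). ∎

Call $(f,F,S)$ a *scaffold* if:

* $f\ge0$, $\|f\|_d<\infty$, and $f\ge1$ near the origin;
* $F$ is a finite union of closed axis-parallel cubes with dyadic rational vertices, and $f=0$ on $F$;
* $S$ is a connected wire that contains the origin and a vertex of each of these cubes, and $f$ is flat on $S$.

Then $F\cup S$ is connected and $f$ is flat on it. We now build a maze on a fixed scaffold. Constants may depend on the scaffold.

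**The maze.** Let $h$ and $\theta$ be powers of 2 within a factor 2 of $\sigma$ and $N^{-\tau}$, respectively. Put
$$\ell=\theta h,\qquad K=\lceil L^{0.8}\rceil,\qquad M=2\lceil L^{0.9}\rceil .$$
The *cell* $z\in\mathbb Z^m$ is $h(z+[0,1]^m)$. The *room* $u\in\mathbb Z^m$ is the union of the cells in $Mu+\{0,\dots,M-1\}^m$. Its *floor* consists of the cells in $Mu+\{0,\dots,M-K-1\}^m$.

Consider the rooms that meet $F\cup S$, two rooms being adjacent if they share a face. This graph is connected, because $F\cup S$ is connected and the rooms containing any one point form a connected subgraph. Its diameter is at most $Ch^{-d}$. Indeed, the rooms meeting one cube of $F$ form a box with $O(1/h)$ rooms on a side, and only $O(h^{-d})$ rooms meet $S$, by (9).

Choose a shortest-path spanning tree rooted at room $0$. The *depth* of a room is its distance from the root. For each tree edge, say between $u$ and $u+e_i$, join the two floors by the *corridor* of $K$ cells
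$$Mu+ke_i+\frac M2\sum_{j\ne i}e_j,\qquad M-K\le k\le M-1 .$$

The floor cells of the rooms in the tree, together with the corridor cells, are the *maze cells*. A floor cell has the depth of its room. A corridor cell has the depth of the child room. Define $v(z)=0$ on the floors of the maze. On each corridor let $v$ take the values $1,2,\dots,K$ in order from the child to the parent. On all other cells let $v(z)=2K$.

For maze cells $z,z'$ and large $N$,
$$|z-z'|_\infty\le K/5,\quad v(z')\le v(z)+K/5\quad\Longrightarrow\quad \operatorname{depth}(z')\le\operatorname{depth}(z). \tag{10}$$
To see this, note that distinct floors are more than $K$ apart, and so are distinct corridors. A corridor is within distance $K$ only of the two floors that it joins. The depth could therefore increase only if $z$ were on a parent's floor and $z'$ in a child's corridor. But then $v(z)=0$ and $v(z')\ge4K/5$.

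By mollifying an indicator, choose a smooth $\chi$ with values in $[0,1]$ that is 0 within distance $\ell$ of $S$, is 1 beyond distance $3\ell$, and has $k$th derivatives $O(\ell^{-k})$. Define
$$\Psi(x)=\varepsilon\Big[2K-\chi(x)\sum_z\big(2K-v(z)\big)\,\varphi_\theta(x/h-z)\Big].$$
The *core* of cell $z$ is the part of $h(z+[2\theta,1-2\theta]^m)$ at distance more than $3\ell$ from $S$. Then
$$\varepsilon v(z)\le\Psi\le2K\varepsilon\ \text{ on cell }z,\qquad \Psi=\varepsilon v(z)\ \text{ on its core}. \tag{11}$$
By (9), the fraction of any cell that lies outside its core is at most
$$C(\theta+\theta^{m-d})\le N^{-c}. \tag{12}$$

**Lemma 3.** *For large $N$ there is a scaffold $(f+\Psi,F',S')$ with $F'\subset F$. As $N\to\infty$, $\|\Psi\|_s\to0$ and $\operatorname{vol}(F\setminus F')\to0$.*

*Proof.* The summands in $\Psi$ have supports at least $\ell/2$ apart. By Lemma 2(c), $\|\Psi(\ell\,\cdot)\|_d\le CK\varepsilon$. Since $s<d$, this gives $\|\Psi\|_s\le CK\varepsilon\ell^{-s}$, which tends to 0 by (7).

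For large $N$, the set $F$ is a union of cells. Call a cell *good* if it is a floor cell contained in $F$ at distance more than $3\ell$ from $S$. Let $F'$ be the union of the cores of the good cells. These are cubes with dyadic vertices, on which $f+\Psi=0$. Also
$$\operatorname{vol}(F\setminus F')\le C(K/M+\theta+h^{m-d})\to0 .$$

Let $S'$ consist of $S$, the one-dimensional edges of all cells in $F$, and the wires $h(z+\Lambda_\theta)$ of the good cells. It is a connected wire containing a vertex of each cube of $F'$. The function $f$ is flat on $S'\subset F\cup S$. The function $\Psi$ is constant near $S$ and near all cell boundaries. On a good cell it equals $2K\varepsilon(1-\varphi_\theta(x/h-z))$. So $\Psi$ is flat on $S'$ too. ∎

Fix $\alpha'$ with $\rho d<\alpha'<\alpha$, and put $T=\lceil N^{\alpha'}\rceil$.

**Lemma 4.** *Let $Q$ be a Borel function with $0\le Q-(f+\Psi)\le\varepsilon$. Outside an event that is negligible uniformly in $Q$ and $G$, the following holds. If a global trial at a time $k\in(N,2N-T]$ has $Q(W_k^*)=0$, and there is no global trial in $(k,2N]$, then $Q(W_{2N})\ge1$.*

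*Proof.* Let $\Omega$ be the set of points within distance $2mMh$ of $F\cup S$. It contains every point within $Mh$ of a maze cell. By (7), $(Mh)^d=o(\varepsilon)$. Hence (8) gives, for $x\in\Omega$ and $|x'-x|\le Mh$,
$$\big|Q(x')-Q(x)-\Psi(x')+\Psi(x)\big|\le2\varepsilon. \tag{13}$$

*Step 1: one move.* Call $n$ a *core time* if $W_n$ lies in a core. Suppose that $n$ is ready and that $W_n\in\Omega$ lies in cell $z$. Let $z'$ be equal to $z$ or share a face with it, and suppose that $v(z')\le v(z)+1$.

With conditional probability at least $c$, the next trial is local, falls in the core of $z'$, and has measurement error in $[-6\varepsilon,-5\varepsilon]$. By (11) and (13), its true value is at most $Q(W_n)+3\varepsilon$, so it is accepted. A bounded number of resamplings with errors in $[-\varepsilon/2,\varepsilon/2]$ then produces a ready time, with or without merging. Thus, for a constant integer $b$,
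$$\mathbb P\{n+b\text{ is ready and }W_{n+b}\text{ is in the core of }z'\mid\text{past}\}\ge c. \tag{14}$$

*Step 2: exceptional events.* Put $t_1=\lceil L^3t\rceil$ and $J=\lceil L^{0.1}\rceil$. Besides the conclusions of Lemma 1, we may assume the following in the window.

(A) Any $t_1$ consecutive times during which $W_n\in\Omega$ include a ready core time. This follows from Lemma 1(b), (14) with $z'=z$, and the repetition principle.

(B) Among any $t_1$ consecutive steps, fewer than $J$ are local trials outside the cores. Indeed, $\sigma_n\asymp h$, so the suprema of the trial density over the cells sum to at most $Ch^{-m}$. By (12), a local trial misses the cores with conditional probability at most $CN^{-c}$. The bound $N(Ct_1N^{-c})^J$ is negligible.

*Step 3: the depth never increases.* By (5), $\Psi(W_k)\le Q(W_k)\le CR\varepsilon\le K\varepsilon$. By (11), $W_k$ therefore lies in a maze cell.

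Let $n$ be either $k$ or a later core time in a maze cell, so that $\Psi(W_n)\le K\varepsilon$. Follow the search until the next core time, for at most $t_1$ steps, and not beyond $2N$. By (B), the basepoint moves at most $J$ times. Since $JR=o(K)$, Lemma 1 shows that at every time $n'$ of this stretch,
$$|W_{n'}-W_n|\le Kh/10,\qquad Q(W_{n'})\le Q(W_n)+K\varepsilon/10. \tag{15}$$
Thus the basepoint stays in $\Omega$. By (A), the next core time $n'$ arrives within $t_1$ steps unless the window ends first. By (13) and (15),
$$\Psi(W_{n'})\le\Psi(W_n)+K\varepsilon/5<2K\varepsilon,$$
so $W_{n'}$ is again in a maze cell.

By induction, $W_n\in\Omega$ throughout $[k,2N]$, and every core visited belongs to a maze cell. By (10), (11) and (15), the depth is nonincreasing along the core times.

*Step 4: the depth decreases quickly.* From any maze cell of positive depth, a path of at most $(m+1)M$ face-adjacent maze cells leads to the floor of the parent room, with $v$ increasing by at most 1 at each step. Starting at a ready core time, the search follows this path within $b(m+1)M\le t_1$ iterations with probability at least
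$$p=c^{(m+1)M}=N^{-o(1)},$$
by (14). By (A) and the repetition principle, outside a negligible event a positive depth drops within every $Ct_1L^2/p=N^{o(1)}$ iterations.

The initial depth is at most $Ch^{-d}\le CN^{\rho d}$. So depth 0 is reached within $T$ iterations of $k$. By Step 3, $W_{2N}$ is then within $Mh$ of the root room. For large $N$ we have $Q\ge f\ge1$ there. ∎

**Proof of Theorem 1.** Fix a small dyadic $\theta_0$. For an integer $D$, start with the scaffold
$$f_0=1-\varphi_{\theta_0}(\cdot/D),\qquad F_0=D[2\theta_0,1-2\theta_0]^m,\qquad S_0=D\Lambda_{\theta_0}.$$
Let $W\sim G$, and let $U$ be independent of $W$ and uniform on the unit cube concentric with $F_0$. Choose $D$ so large that $\mathbb P\{W+U\in F_0\}\ge1-\eta/2$.

Apply Lemma 3 repeatedly to obtain scaffolds $(f_j,F_j,S_j)$ with $f_j=f_{j-1}+\Psi_j$. At stage $j$, choose $N=N_j>2N_{j-1}$ (with $N_0=1$) so large that
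$$\|\Psi_j\|_s\le2^{-j}\min(\eta,\varepsilon_{N_1},\dots,\varepsilon_{N_{j-1}}),\qquad \operatorname{vol}(F_{j-1}\setminus F_j)\le2^{-j-1}\eta,$$
and so that the exceptional event of Lemma 4 has probability at most $2^{-j}$.

Put $Q=f_0+\sum_j\Psi_j$ and $F_\infty=\bigcap_jF_j$. Then $\|Q\|_s<\infty$ and $0\le Q\le1+\eta$. Also $Q=0$ on $F_\infty$, and $Q\ge1$ outside a bounded set. Since $0\le Q-f_j\le\varepsilon_{N_j}$, Lemma 4 applies to $Q$ at every stage, for every sampling distribution.

The density of $W+U$ is at most 1, and $\operatorname{vol}(F_0\setminus F_\infty)\le\eta/2$. Hence some vector $u$ satisfies $\mathbb P\{W+u\in F_\infty\}\ge1-\eta$. The procedure commutes with translations, so after translating $Q$ we may assume that $G(F_\infty)\ge1-\eta$. Then $q_{\min}=0$ and $Q$ is admissible.

Let $A_j$ be the event that $(N_j,2N_j]$ contains a global trial, and that the last one occurs by time $2N_j-\lceil N_j^{\alpha'}\rceil$ and falls in $F_\infty$. These events are independent, and
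$$\mathbb P(A_j)\ge(1-\eta)\Big(1-CN_j^{\alpha'-\alpha}-e^{-cN_j^{1-\alpha}}\Big)\to1-\eta .$$
By Lemma 4, $\mathbb P(A_j\cap\{Q(W_{2N_j})<1\})\le2^{-j}$. This proves the bound on the upper limit. The two Borel–Cantelli lemmas give the last assertion. ∎

We turn to convergence. Let $Q$ be admissible, with $\{Q\le q\}$ bounded, and let $I=[y_0,y_1]\subset(q_{\min},q)$ with $y_0<y_1$. Constants may now depend on $Q$, $G$ and $I$.

An *upcrossing* of $[y,y']\subset I$ is a pair of times in the window with $Q(W_n)\le y$ at the first and $Q(W_n)\ge y'$ at the second. If $y'-y\ge L\varepsilon$ and (5) holds, an upcrossing contains a *passage*: times $k<l$ with
$$Q(W_k)\le y+CR\varepsilon,\qquad Q(W_l)\ge y',\qquad y<Q(W_n)<y'\ \text{ for }k\le n<l .$$

By (5), no trial during a passage has value at most $y-CR\varepsilon$. On the other hand, a global trial has a fixed positive probability of a value below $(q_{\min}+y_0)/2$. So outside a negligible event,
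$$\text{every passage has at most }L^2\text{ global trials and at most }N^\alpha L^2\text{ steps.} \tag{16}$$

**Lemma 5.** *Suppose that for some $\kappa\in(0,1)$, an upcrossing of $[y,y+N^{-\kappa}]\subset I$ is negligible, uniformly in $y$. Then $\limsup Q(W_n)\le y_1$ with probability one.*

*Proof.* Let $U_n$ be $Q(W_n)$ clipped to $I$. Take a union bound over a grid of mesh $N^{-\kappa}$ in $I$. Outside a negligible event, $U_l-U_k\le2N^{-\kappa}$ whenever $N\le k<l\le2N$. Apply the Borel–Cantelli lemma along $N=2^i$ and sum over the windows. Almost surely, $\sup_{l\ge k}(U_l-U_k)\to0$ as $k\to\infty$.

Since $\sum\alpha_n=\infty$, global trials with value below $(q_{\min}+y_0)/2$ occur infinitely often. By (5), $U_k=y_0$ infinitely often. Hence $U_n\to y_0$. ∎

**Proof of Theorem 2.** The critical values of a real $C^m$ function on $\mathbb R^m$ form a null set [13]. Those in $(-\infty,q]$ form a compact set here. So there are intervals $I$ as above, arbitrarily close to $q_{\min}$, that contain no critical value. Fix one. On $Q^{-1}(I)$ we have $c\le|\nabla Q|\le C$, and the second derivatives are bounded nearby.

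Put $r=\min(\sigma,\varepsilon)$ and $\mu=r^2/\varepsilon$. Under Lemma 1(a), an accepted local trial from $Q^{-1}(I)$ raises $Q$ by at most $C_1Rr$, for a constant $C_1\ge1$. Write $[u]$ for $u$ clipped to $[-C_1Rr,C_1Rr]$. Let
$$X_n=[Q(W_n)-Q(W_{n-1})]$$
if step $n$ is local and $Q(W_{n-1})\in I$, and let $X_n=0$ otherwise.

Condition on a past with $W_{n-1}=x\in Q^{-1}(I)$. With $\Phi$ the standard normal distribution function, the conditional mean of $X_n$ is $\gamma_n\mathbb E\,g(\Delta)$, where
$$g(u)=[u]\,\Phi\Big(\frac{E_{n-1}-u}{\varepsilon_n}\Big),\qquad \Delta=Q(x+\sigma_n\xi_n)-Q(x).$$

Let $V=\sigma_n\nabla Q(x)\cdot\xi_n$. It is centered normal with standard deviation of order $\sigma$. When $|\xi_n|\le R$, we have $|\Delta-V|\le CR^2\sigma^2$. The function $g$ has supremum norm and total variation at most $CRr$, and $V$ has density at most $C/\sigma$. Integrating the oscillation of $g$ on $[V-CR^2\sigma^2,V+CR^2\sigma^2]$, and adding the negligible contribution of $|\xi_n|>R$, gives
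$$\mathbb E|g(\Delta)-g(V)|\le CR^3r\sigma=CR^3\mu\max(\sigma,\varepsilon)=o(\mu/t).$$

Monotonicity of $\Phi$ gives $g(u)+g(-u)\le0$ for all $u$. If $n-1$ is ready and $u\ge r$, this sum is at most $-c\mu$. Since $V$ is symmetric and $\mathbb P\{V\ge r\}\ge c$,
$$\mathbb E(X_n\mid\text{past})\le-c\mu\,\mathbf 1\{n-1\text{ is ready}\}+o(\mu/t). \tag{17}$$

By Azuma's inequality, outside a negligible event the centered variables $X_n-\mathbb E(X_n\mid\text{past})$ sum to at most $CR^2r\sqrt j$ over any $j$ consecutive steps of the window. A passage with $j$ steps contains at least $j/t-1$ ready times. By (17), its local trials raise $Q$ by at most
$$C\mu-c\mu j/t+CR^2r\sqrt j\le CR^4t\varepsilon .$$
By (5) and (16), its global trials add at most $CL^2R\varepsilon$. The total is $N^{-\delta/2+o(1)}$. Lemma 5 therefore applies with any $0<\kappa<\min(1,\delta/2)$. Letting $y_1\downarrow q_{\min}$ along a sequence of such intervals proves (1). ∎

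**Proof of Theorem 3.** It suffices to verify the hypothesis of Lemma 5 for every $I$.

(i) Choose $0<\kappa<\min(1,\delta/2-m\rho)$, and fix $[y,y+N^{-\kappa}]\subset I$. Partition $\mathbb R^m$ into cubes of side $\sigma/R$. At most $N^{m\rho+o(1)}$ of them meet $\{Q\le q\}$. For each such cube $A$, put
$$p_A(u)=\frac{\operatorname{vol}(A\cap\{Q\le u\})}{\operatorname{vol}(A)}+e^{-L^2}.$$

Let $w=L^3\varepsilon$. The fixed interval contains $N^{\delta/2-\kappa-o(1)}$ consecutive subintervals of length $3w$. Each $p_A$ is nondecreasing with values in $[e^{-L^2},2]$, so it more than doubles across at most $CL^2$ of them. By the choice of $\kappa$, some subinterval $[u,u+3w]$ satisfies
$$p_A(u+3w)\le2p_A(u)\quad\text{for every }A .$$

For any $x$, the density of $x+\sigma_n\xi_n$ varies by a bounded factor on each cube that comes within $R\sigma_n$ of $x$. Summing over these cubes gives, uniformly in $x$,
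$$\mathbb P\{Q(x+\sigma_n\xi_n)\le u+3w\}\le C\,\mathbb P\{Q(x+\sigma_n\xi_n)\le u\}+r_N, \tag{18}$$
where $r_N=Ce^{-L^2}+\mathbb P\{|\xi_1|>R\}$.

Call a local trial a *hit* if its value is at most $u+3w$. It is negligible that a hit occurs at any step of the window for which the left side of (18), with $x=W_{n-1}$, is at most $2r_N$. At every other step, a hit has conditional probability at least $c$ of a value at most $u$. So it is negligible that $\lceil L^2\rceil$ successive hits all have values above $u$.

By (5), a passage of $[u+w,u+2w]$ needs at least $cL^3/R=cL^{2.4}$ changes of basepoint. By (16), at most $L^2$ of these are global, and the others are hits. No trial during the passage has value at most $u$. Such a passage is therefore negligible, and so is an upcrossing of $[y,y+N^{-\kappa}]$.

(ii) Let $Q$ be Hölder with exponent $s\le1$ on a neighborhood of $\{Q\le q\}$. By (16), the global trials cut a passage into at most $L^2+1$ pieces. In each piece the basepoint moves at most $CN^\alpha L^2R\sigma$. With (5), the total rise is at most
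$$CL^2\big(R\varepsilon+(N^{\alpha-\rho}L^3)^s\big).$$
This is $o(N^{-\kappa})$ for $0<\kappa<\min(1,\delta/2,s(\rho-\alpha))$. ∎
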